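# The Least Variance of Generalised Specificity at the Point of Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Specificity scores a generative model by the distances from its samples to their nearest neighbours in a training set. Twining and Taylor showed that it estimates a divergence, and that both the distance and the rank of the neighbour can be varied. We determine how much precision this freedom can buy. We consider sums of functions of the first $k$ neighbour distances, scaled to agree with the KL divergence to leading order, and minimise their variance when the data are drawn from the model. The model is a fixed, continuous, positive pdf on a convex body. The sample sizes tend to infinity first, and then the dimension $d$. With one neighbour, the best monotone distance improves on the usual specificities by a factor asymptotic to $(\pi/8)\,d\log d$. Without monotonicity the improvement is exponential in $d$, and we find the least variance with its leading constant. For every fixed $k$ we find the exact exponential rate, which is set by the volume of a regular simplex with $k+2$ vertices.

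## 1 Introduction

A statistical model of shapes or images is a pdf $f$ on $\mathbb R^d$, to be compared with $n$ training points drawn from a pdf $g$. Its specificity is the mean distance from a sample of the model to the nearest training point. Twining and Taylor [12] related the large-$n$ limit of this quantity to cross-entropy and to the Kullback-Leibler (KL) divergence. They also generalised it, allowing the $j$th neighbour in place of the first, and a monotone function of distance in place of distance itself.

The case they single out is the point of fit, $g=f$. There the divergence vanishes, and the fluctuations of the estimator limit how small a departure can be seen. So it is natural to ask which generalised specificity fluctuates least, and how small its variance can be.

To compare estimators we scale each to measure the KL divergence to leading order near the point of fit. Its variance at that point is then $(\sigma^2+o(1))/n$. We prove the following as $d\to\infty$. The model is fixed, continuous and positive on a convex body, the set of model samples is infinite, and the functions of distance satisfy the mild condition (1) below.

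| Estimators using the nearest neighbour | $\sigma^2$ is asymptotic to |
|---|---|
| Logarithm, or a fixed positive power, of distance | $\sqrt{\dfrac{\pi}{6d}}\left(\dfrac{4}{3\sqrt3}\right)^d$ |
| Best monotone function of distance | $\sqrt{\dfrac{32}{3\pi}}\,\dfrac{1}{d^{3/2}\log d}\left(\dfrac{4}{3\sqrt3}\right)^d$ |
| Best function of distance | $\dfrac{3\,d^{-3/2}}{\sqrt{2\pi}\,\log(81\sqrt3/128)}\left(\dfrac{3\sqrt3}{8}\right)^d$ |

For sums of functions of the first $k$ neighbour distances, with $k$ fixed, the infimum of $\sigma^2$ is $b_k^{-d+o(d)}$, where

$$b_k=2\left(\frac{4(k+1)^{k+1}}{(k+2)^{k+2}}\right)^{\frac1{2k}}.$$

Thus $b_1\approx1.540$, $b_2\approx1.612$, $b_3\approx1.661$, and $b_k$ increases to $2$. We also show that the infimum is positive for every $d$ and $k$.

The closest earlier result is one-dimensional. On the line the original specificity is essentially Greenwood's sum of squared spacings, which Sethuraman and Rao [11] proved to be the most efficient sum of a function of the spacings. In higher dimensions, Yukich [13] obtained variance asymptotics for the distortion of a random quantiser, which is specificity with a power of distance. Statistics built from the distances *between* training points have a large literature, including limit theorems [2, 4, 6], a high-dimensional approximation [10] and local power [14]. The rate $(4/(3\sqrt3))^d$ in the first row was found by Alishahi and Sharifitabar [1] for the variance of the volume of a Poisson-Voronoi cell, and we include that row as a baseline. The optimisation is the new part. For $d\ge2$ we know of no earlier lower bound that holds for all functions of the distance.

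## 2 The Large-Numbers Variance of Specificity

### 2.1 Derivation

Let $f$ and $g$ be pdfs that are continuous and positive on a compact convex body $\Omega\subset\mathbb R^d$ and vanish outside it. Draw $n$ training points independently from $g$. Write $d_j(y)$ for the distance from $y$ to the $j$th nearest of them, and $v_d$ for the volume of the unit ball. We measure distance in the local units of the model, by putting

$$T_j(y)=n f(y)\,v_d\,d_j(y)^d .$$

A *score of order $k$* is a list $\phi=(\phi_1,\dots,\phi_k)$ of left-continuous functions of locally bounded variation on $(0,\infty)$, whose Stieltjes measures $\mu_j$ satisfy

$$\int_0^\infty t\,e^{-\varepsilon t}\,|\mu_j|(dt)<\infty\quad\text{for every }\varepsilon>0. \tag{1}$$

A score may depend on $d$ but not on $n$. Its specificity is

$$S_\phi=\int_\Omega f(y)\sum_{j=1}^k\phi_j\big(T_j(y)\big)\,dy. \tag{2}$$

Taking $\phi_1=\log$ gives, up to an additive constant, the log-specificity estimator of the KL divergence in [12]. When $f$ is uniform, $\phi_j(t)=t^{\lambda/d}$ gives a multiple of the $\lambda$-specificity for the $j$th neighbour, and an increasing $\phi_1$ gives a monotone distance.

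Let $B_n(y,t)$ be the closed ball about $y$ of volume $t/(nf(y))$. Let $A_{j,t}$ be the $f$-measure of the set of $y$ for which this ball holds fewer than $j$ training points. Then

$$S_\phi=\sum_j\Big(\phi_j(1)+\int\big[A_{j,t}-\mathbf 1_{t<1}\big]\,\mu_j(dt)\Big). \tag{3}$$

The $g$-measure of $B_n(y,t)$ lies between $c\min(t/n,1)$ and $Ct/n$, and the ball contains $\Omega$ once $t\ge Cn$. Hence $1-\mathbb EA_{j,t}\le Ct$ and $\mathbb EA_{j,t}\le Ce^{-ct}$ for $n>k$. Put $q_j(t)=e^{-t}\sum_{i<j}t^i/i!$. The Poisson limit of the binomial distribution and dominated convergence give

$$\lim_{n\to\infty}\mathbb ES_\phi=\int f\,\Phi(g/f),\qquad \Phi(s)=\sum_j\Big(\phi_j(1)+\int\big[q_j(st)-\mathbf 1_{t<1}\big]\mu_j(dt)\Big).$$

By Taylor's theorem this limit is $\Phi(1)+(\Phi''(1)+o(1))\,D_{KL}(f,g)$ as $g/f\to1$ uniformly. We call the score *calibrated* if $\Phi''(1)=1$.

Now let $g=f$. Removing one training point changes $A_{j,t}$ only through a set of $y$ of $f$-measure at most $Ct/n$. Each such $y$ contributes with probability at most $Ce^{-ct}$. The Efron-Stein inequality [7] and the Cauchy-Schwarz inequality therefore give

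$$n\operatorname{Var}A_{j,t}\le Ct^2e^{-ct}. \tag{4}$$

By (1) and (4), we may find the limit of $n\operatorname{Var}S_\phi$ from the covariances at fixed $t$ and $t'$.

Let $B_n(y,t)$, $B_n(y',t')$ and their intersection have $f$-measures $\tau/n$, $\tau'/n$ and $s/n$. Expand each of the two events "fewer than $j$ points" and "fewer than $j'$ points" in products of the centred indicators of the individual training points. Their covariance is exactly

$$\sum_{m=1}^n\binom nm n^{-m}\Big(s-\frac{\tau\tau'}n\Big)^m a_m a'_m .$$

Here $a_m$ is the expected $m$th forward difference of $i\mapsto\mathbf 1_{i<j}$ at a binomial variable with parameters $n-m$ and $\tau/n$, and $a_m'$ is defined likewise. We have $|a_m|\le2^m$, and $a_m\to q_j^{(m)}(t)$ for interior $y$.

From now on, volumes $|\cdot|$ and integrals over $\mathbb R^d$ refer to Lebesgue measure divided by $v_d$. We write $B_t(u)$ for the ball about $u$ of volume $t$, which has radius $t^{1/d}$, and we put

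$$K_m(t,t')=\int_{\mathbb R^d}|B_t(0)\cap B_{t'}(u)|^m\,du .$$

Multiply the covariance by $nf(y)f(y')$ and integrate. Where the balls meet, substitute $y'=y+(nf(y)v_d)^{-1/d}u$. The $m$th term is bounded by $C^m/m!$. For $m\ge2$ it tends to $K_m(t,t')q_j^{(m)}(t)q_{j'}^{(m)}(t')/m!$. For $m=1$ it tends to zero, since $K_1(t,t')=tt'$. We have proved:

**Proposition 1.** *Define the signed measures $\nu_m(dt)=(-1)^m\sum_jq_j^{(m)}(t)\,\mu_j(dt)$, and write $\|\nu\|_m^2=\iint K_m\,d\nu\,d\nu$. Then, when $g=f$,*

$$\sigma^2(\phi)\doteq\lim_{n\to\infty}n\operatorname{Var}S_\phi=\sum_{m\ge2}\frac{\|\nu_m\|_m^2}{m!},\qquad \Phi''(1)=\int t^2\,\nu_2(dt). \tag{5}$$

This is the Poisson chaos expansion [8] without its first term, which disappears because $n$ is fixed. It does not depend on $f$.

Let $V_{d,k}$ be the infimum of $\sigma^2$ over calibrated scores of order $k$. Let $V_d^{\uparrow}$ be the infimum over calibrated non-decreasing scores of order 1.

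The order of a score enters (5) in a simple way. By Leibniz's rule, $(-1)^mq_j^{(m)}(t)$ is a polynomial in $m$ of degree exactly $j-1$. Hence:

$$\nu_m\text{ is a polynomial in }m\text{ of degree less than }k. \tag{6}$$

Conversely, these $k$ polynomials form a basis that varies continuously with $t$. So if $P$ is any polynomial of degree less than $k$, and $\nu$ is a finite signed measure of compact support in $(0,\infty)$, some score of order $k$ has $\nu_m=P(m)\nu$ for all $m$.

### 2.2 The Meaning of $\|\nu\|_m$

The $m$th term of (5) comes from configurations $x=(x_1,\dots,x_m)$ of $m$ training points, where we fix $x_1=0$. Put

$$I_t(x)=|B_t(x_1)\cap\dots\cap B_t(x_m)|,\qquad F_\nu(x)=\int I_t(x)\,\nu(dt).$$

By Fubini's theorem,

$$\|\nu\|_m^2=\int F_\nu(x)^2\,dx_2\cdots dx_m,\qquad \int t^2\,\nu(dt)=\int F_\nu(0,u)\,du. \tag{7}$$

Let $\kappa_m=K_m(1,1)$, so that $1\ge\kappa_2\ge\kappa_3\ge\cdots$. Scaling gives $K_m(t,t)=\kappa_mt^{m+1}$, and hence

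$$\|\nu\|_m\le\sqrt{\kappa_m}\int t^{(m+1)/2}\,|\nu|(dt). \tag{8}$$

As a check, take $d=k=1$. Then $F_\nu$ is a function $F(s)$ of the range $s$ of the configuration, and (5) becomes $\sigma^2=\int_0^\infty F^2e^s\,ds$ with $2\int_0^\infty F\,ds=1$. The minimum is $1/4$, attained at $\phi_1(t)=t/2$. This is the original specificity, in agreement with [11].

In general, let $R(x)$ be the radius of the smallest ball containing $x$, and let $W_m$ be the measure of $\{R\le1\}$. In particular $W_2=2^d$. Call $x$ a *shape* if $R(x)=1$. Writing a configuration as $e^{a/d}x$ with $x$ a shape, its measure becomes $(m-1)W_me^{(m-1)a}\,da\,P_m(dx)$, where $P_m$ is a probability measure on shapes.

For $\operatorname{Re}z>1$, define the Mellin transforms

$$\hat\nu(z)=\int t^z\,\nu(dt),\qquad L_x(z)=\int_0^\infty I_t(x)\,t^{-z-1}\,dt .$$

By (1), each $\hat\nu_m$ is analytic there and bounded on closed vertical strips. For a shape we have $(t^{1/d}-1)_+^d\le I_t(x)\le t\,\mathbf 1_{t\ge1}$. So $L_x$ is also analytic, and

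$$|L_x(z)|\le2\ \text{ for }\operatorname{Re}z\ge\tfrac32,\qquad L_x(2)\ge c(d)>0. \tag{9}$$

Since $I_t(e^{a/d}x)=e^aI_{te^{-a}}(x)$,

$$\int_{-\infty}^\infty e^{(z-1)a}F_\nu(e^{a/d}x)\,da=\hat\nu(z)L_x(z). \tag{10}$$

Put $z_m=\frac{m+1}2+i\xi$. Plancherel's theorem in the variable $a$ turns (7) into

$$\|\nu\|_m^2=\frac1{2\pi}\int\Lambda_m(\xi)\,|\hat\nu(z_m)|^2\,d\xi,\qquad \Lambda_m(\xi)\doteq(m-1)W_m\int|L_x(z_m)|^2\,P_m(dx). \tag{11}$$

All two-point shapes are congruent, and we write $L$ for their common transform. By (7) and (10), $L(2)=2^{-d}$.

Calibration therefore prescribes the single value $\hat\nu_2(2)=1$, while the variance controls $\hat\nu_m$ on the line $\operatorname{Re}z=(m+1)/2$. The strength of that control is governed by

$$c_m=\sqrt{\frac{m^m}{(m-1)^{m-1}}},$$

which is $(m-1)!$ times the volume of a regular simplex with $m$ vertices and circumradius 1. The next two lemmas are proved in the Appendix.

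**Lemma 2.** *Fix $m\ge2$ and let $d\to\infty$. Then $W_m=c_m^d\,e^{o(d)}$ and, uniformly in $\xi$,*

$$\Lambda_m(\xi)\ge c_m^d\,e^{-o(d)}\,|z_m|^{2-m}\,|L(z_m)|^2 .$$

*For $m=3$ we have more precisely, again uniformly in $\xi$,*

$$\Lambda_3(0)\sim9\sqrt{\frac2{\pi d}}\Big(\frac{3\sqrt3}8\Big)^d,\qquad \Lambda_3(\xi)\ge(1-o(1))\,\Lambda_3(0)\,\frac{4^d|L(2+i\xi)|^2}{\sqrt{1+\xi^2}} .$$

**Lemma 3.** *As $d\to\infty$,*

$$\kappa_2\sim\sqrt{\frac{32}{3\pi d}}\Big(\frac4{3\sqrt3}\Big)^d,\qquad \kappa_3=o(\kappa_2).$$

*Moreover $K_2(t,t')\le\kappa_2(tt')^{3/2}$, and the ratio of the two sides tends to 1 uniformly for $|\log(t/t')|\le2\log d$.*

It is convenient to combine the constants as

$$\theta_m(r)=\frac{4\,r^{3-m}}{c_m},\qquad r_k=\Big(\frac2{c_{k+2}}\Big)^{1/k}.$$

The sequence $c_m$ increases from $c_2=2$, so $r_k<1$. Also $\log c_m$ is strictly concave, its second derivative being $\frac1{2m}-\frac1{2(m-1)}$. Thus $\log\theta_m(r)$ is convex in $m$. Since $\theta_2(r_k)=\theta_{k+2}(r_k)=2r_k=b_k$, it follows that

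$$\theta_m(r_k)\le b_k\ \text{ for }2\le m\le k+2,\qquad \theta_m(r_k)\ge b_k\ \text{ for }m\ge k+2. \tag{12}$$

Note that $\theta_3=8/(3\sqrt3)=b_1$ does not depend on $r$.

### 2.3 Lower Bounds for Generalised Specificity

Throughout this section the score is calibrated. No constant or error term depends on the score.

#### 2.3.1 Any Neighbourhood

We recover $\hat\nu_2(2)$ by a contour integral. Put

$$E_r(z)=\frac{r^{-d(z-2)}\,e^{(z-2)^2}}{z-2},\qquad \langle\nu,E\rangle_\beta=\frac{2^d}{2\pi i}\int_{\operatorname{Re}z=\beta}\hat\nu(z)L(z)E(z)\,dz .$$

The Gaussian decay of $E_r$ allows the line to be moved. For fixed $r_-<r_+$, the residue at $z=2$ gives

$$1=-\langle\nu_2,E_{r_-}\rangle_{3/2}+\langle\nu_2,E_{r_-}-E_{r_+}\rangle_{5/2}+\langle\nu_2,E_{r_+}\rangle_{5/2}. \tag{13}$$

The middle kernel has no pole, so it can be integrated on any line $\beta>1$. The last can be integrated on any line $\beta>2$.

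By (5), (11) and the Cauchy-Schwarz inequality,

$$\big|\langle\nu_m,E\rangle_{(m+1)/2}\big|^2\le m!\,\sigma^2\,\frac{4^d}{2\pi}\int\frac{|L(z_m)E(z_m)|^2}{\Lambda_m(\xi)}\,d\xi .$$

For $m\ne3$ we have $|E_r(z_m)|\le C_m\,r^{-d(m-3)/2}e^{-\xi^2}$. Lemma 2 then gives

$$\big|\langle\nu_m,E_r\rangle_{(m+1)/2}\big|^2\le\sigma^2\,\theta_m(r)^d\,e^{o(d)}. \tag{14}$$

For $m=3$, put $\ell=d\log(r_+/r_-)$. On the line $\operatorname{Re}z=2$,

$$|E_{r_-}-E_{r_+}|^2=e^{-2\xi^2}\,\frac{4\sin^2(\ell\xi/2)}{\xi^2}.$$

The last fraction has integral $2\pi\ell$, and $e^{-2\xi^2}\sqrt{1+\xi^2}\le1$. Hence

$$\big|\langle\nu_3,E_{r_-}-E_{r_+}\rangle_2\big|^2\le(1+o(1))\,\frac{6\ell\,\sigma^2}{\Lambda_3(0)}=\sigma^2\,\theta_3^d\,e^{o(d)}. \tag{15}$$

Now take $r_-=r_k$ and $r_+=1$. By (6) and Lagrange interpolation, $\nu_2$ is a linear combination of $\nu_3,\dots,\nu_{k+2}$, with coefficients depending only on $k$. It is also such a combination of $\nu_4,\dots,\nu_{k+3}$. Substitute the first combination in the middle term of (13), and the second in the last term. Move the integral containing $\nu_m$ to the line $(m+1)/2$.

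By (12), (14) and (15), the first two terms of (13) are at most $\sigma\,b_k^{d/2}e^{o(d)}$ in modulus. Here we use $\theta_m(1)\le\theta_3\le b_k$ for $m\ge4$, which gives the same bound for the last term. Therefore $\sigma^2\ge b_k^{-d-o(d)}$.

A cruder version works in any fixed dimension. By (11), for each $m\in\{2,4,5,\dots,k+3\}$ there is a shape $x^{(m)}$ with

$$\int|\hat\nu_m(z_m)L_{x^{(m)}}(z_m)|^2\,d\xi\le C(d,k)\,\sigma^2 .$$

Repeat the argument with $r_-=r_+=1$, so that there is no middle term, and with $\prod_mL_{x^{(m)}}$ in place of $2^dL$. By (9), the residue is at least $c(d)^{k+1}$ and every integral is at most $C'(d,k)\,\sigma$. We obtain:

**Theorem 4.** *$V_{d,k}>0$ for all $d,k\ge1$. For fixed $k$ and $d\to\infty$, we have $V_{d,k}\ge b_k^{-d-o(d)}$.*

#### 2.3.2 Any Distance

When $k=1$, all the $\nu_m$ equal the same measure $\nu=e^{-t}\mu_1$, and we can keep track of the constant. Choose $r_-<c_2/c_3$ and $r_+>c_3/c_4$. Then $\theta_2(r_-)<\theta_3$ and $\theta_4(r_+)<\theta_3$. So the bounds (14) for the outer terms of (13) are exponentially smaller than the bound (15) for the middle term. This gives

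$$\sigma^2\ge(1-o(1))\,\frac{\Lambda_3(0)}{6d\log(r_+/r_-)} .$$

The ratio $r_+/r_-$ can be taken arbitrarily close to $c_3^2/(c_2c_4)=81\sqrt3/128$.

Suppose next that the score is non-decreasing, so that $\nu\ge0$. We show that $\sigma^2\ge(1-o(1))\kappa_2/(d\log d)$, for which we may assume $\sigma^2\le\kappa_2/d$. Fix $\varepsilon\in(0,\frac12)$ and put $t_*=(\frac12+\varepsilon)d\log d$.

Since $K_m\ge0$, restricting $\nu$ to an interval can only decrease its norms. For $b/a\le d^2$, Lemma 3 therefore gives

$$\Big(\int_{(a,b]}t^2\,d\nu\Big)^2\le b\,\Big(\int_{(a,b]}t^{3/2}\,d\nu\Big)^2\le(2+o(1))\,\frac{b\,\sigma^2}{\kappa_2}. \tag{16}$$

Summing the square roots over dyadic intervals shows that $(0,1]$ contributes $o(1)$ to $\int t^2d\nu$.

For large $t$, write $I(u)=|B_1(0)\cap B_1(u)|$. Then

$$\sum_{m\ge2}\frac{K_m(t,t)}{m!}=t\int\big(e^{tI(u)}-1-tI(u)\big)\,du. \tag{17}$$

We have $I(u)\ge1-\|u\|\,v_{d-1}/v_d\ge1-\sqrt d\,\|u\|$. Let $t\ge t_*$. The ball $\|u\|\le\sqrt d/t$ alone shows that (17) is at least

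$$\exp\big(t-d-d\log(t/\sqrt d)\big)\ge e^{\varepsilon t}$$

for large $d$. The last inequality holds because $(d+d\log(t/\sqrt d))/t$ decreases in this range, and its value at $t_*$ tends to $1/(1+2\varepsilon)$. Each $K_m$ increases in both arguments, so $\nu([t,t+1])\le\sigma e^{-\varepsilon t/2}$. Hence $(t_*,\infty)$ also contributes $o(1)$ to $\int t^2d\nu$.

The interval $(1,t_*]$ must then contribute $1-o(1)$, and (16) gives $\sigma^2\ge(1-o(1))\kappa_2/(2t_*)$. Since $\varepsilon$ is arbitrary, we have:

**Theorem 5.** *As $d\to\infty$,*

$$V_{d,1}\ge(1-o(1))\,\frac{\Lambda_3(0)}{6d\log(81\sqrt3/128)},\qquad V_d^{\uparrow}\ge(1-o(1))\,\frac{\kappa_2}{d\log d}.$$

## 3 Examples

We first evaluate the powers and logarithms used in [12]. We then construct scores that attain the three asymptotic lower bounds.

### 3.1 Powers and Logarithms

Fix $\lambda\ge0$ and weights $w_1,\dots,w_k\ge0$ with sum 1. Take $\mu_j=w_j\,t^{\lambda/d-1}dt$. This covers both the $j$th-neighbour and the $k$-neighbours specificities, and $\lambda=0$ is the logarithm. Integration by parts gives, for real $z>1$,

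$$\lim_{d\to\infty}\hat\nu_2(z)=(z-1)\sum_jw_j\frac{\Gamma(z+j-2)}{\Gamma(j)} .$$

In particular the calibrating factor $\hat\nu_2(2)$ tends to 1.

For $d\ge\lambda$ we have $|\nu_m|\le Cm^k(1+t)^{k+1}e^{-t}\,dt/t$. Also $\Gamma(\frac{m+1}2)^2\le\pi2^{-m}m!$ for $m\ge2$. So by (8), the terms of (5) with $m\ge3$ total $O(\kappa_3)$. Lemma 3 and dominated convergence handle the term $m=2$, and we obtain

$$\sigma^2\sim\frac{\kappa_2}8\Big(\sum_jw_j\frac{\Gamma(j-\frac12)}{\Gamma(j)}\Big)^2 . \tag{18}$$

For the nearest neighbour this is $\pi\kappa_2/8$. Within this family, other neighbours change only the constant.

### 3.2 A Single Step

Fix $\varepsilon\in(0,\frac12)$, put $t=(\frac12-\varepsilon)d\log d$, and let $\nu$ be a mass $t^{-2}$ at $t$. This is a calibrated non-decreasing score. It measures the proportion of model samples that lie further than a threshold from the training set. Its variance is (17) divided by $t^4$.

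The region where $tI(u)\le1/d$ contributes at most $(1+o(1))\kappa_2/(2t)$. The intersection of two unit balls lies in a ball about their midpoint, which gives

$$I(u)\le\big(1-\|u\|^2/4\big)_+^{d/2}. \tag{19}$$

On the remaining region $I(u)>d^{-3}$, so $\|u\|^2\le24(\log d)/d$. That region contributes at most

$$e^t\Big(\frac{24\log d}d\Big)^{d/2}=\exp\big(-\varepsilon d\log d+O(d\log\log d)\big),$$

which is negligible. Since $\varepsilon$ is arbitrary, $V_d^\uparrow\le(1+o(1))\kappa_2/(d\log d)$.

The limiting threshold $\frac12d\log d$ is also the density achieved by the known random coverings of space by balls (see [5]).

### 3.3 Differences in the Squared Radius

Differentiating the volume of an intersection of balls with respect to the squared radius lowers the dimension by two. Bezdek and Connelly [3] used this in their work on the Kneser-Poulsen conjecture. We apply it about $d/2$ times, with finite differences. The resulting kernel $F_\nu$ acts as a cut-off in $R(x)$.

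**Lemma 6.** *Fix $\varepsilon>0$ and $r_+\in(0,1)$. For all large $d$ there is a finitely supported signed measure $\omega$ with $\hat\omega(2)=1$ and $F_\omega\ge0$ on triples, which has the following property. Its dilates $\omega_r$, defined by $\hat\omega_r(z)=r^{d(z-2)}\hat\omega(z)$, satisfy*

$$\|\omega_r\|_m^2\le\max\big\{e^{\varepsilon d}\,\theta_m(r)^{-d},\ 2^{-d}\big\}\qquad\text{for all }m\ge2,\ 0<r\le r_+ .$$

*Proof.* Choose $\delta\in(0,\frac14)$ with $(1-2\delta)^{-2}<e^\varepsilon$. Then choose $m_0\ge3$ with $r_+^{m_0-2}\cdot2e/\delta\le\frac12$. Write $d=D+2N$ with $D\in\{m_0,m_0+1\}$, and put $\eta=\delta/N$. Let $\tilde\omega$ have mass

$$\frac{v_d}{(\pi\eta)^N}(-1)^i\binom Ni\quad\text{at}\quad t=(1-i\eta)^{d/2},\qquad i=0,\dots,N.$$

Since $v_d\le(2\pi e/d)^{d/2}$, its total variation is at most $(2e/\delta)^{d/2}$.

A configuration of $m\le m_0$ points lies in a subspace $\mathbb R^D$, on which we use ordinary Lebesgue measure. Put $Q_x(y)=\max_i\|y-x_i\|^2$. Integrating over the other $2N$ coordinates gives

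$$I_{s^{d/2}}(x)=\frac{\pi^N}{N!\,v_d}\int_{\mathbb R^D}\big(s-Q_x(y)\big)_+^N\,dy .$$

Let $U$ be a sum of $N$ independent variables, each uniform on $[0,\eta]$. An $N$th difference is an average of the $N$th derivative, so

$$\sum_{i=0}^N(-1)^i\binom Ni(1-i\eta-Q)_+^N=N!\,\eta^N\,\mathbb P(Q<1-U).$$

Therefore

$$F_{\tilde\omega}(x)=\int_{\mathbb R^D}\mathbb P\big(Q_x(y)<1-U\big)\,dy .$$

This lies between $0$ and $v_D$, and vanishes if $R(x)>1$. Since $U\le\delta$, it is at least $v_D\delta^D$ if $R(x)\le1-2\delta$. By (7),

$$\|\tilde\omega\|_m^2\le v_D^2W_m,\qquad \int t^2\,d\tilde\omega\ge v_D\,\delta^D(2-4\delta)^d .$$

Let $\omega$ be $\tilde\omega$ divided by the last integral, which exceeds 1 for large $d$. For $m\le m_0$, Lemma 2 gives $\|\omega\|_m^2\le e^{\varepsilon d}(c_m/4)^d$. For every $m$, (8) gives $\|\omega\|_m^2\le(2e/\delta)^d$. Finally, (11) gives $\|\omega_r\|_m^2=r^{d(m-3)}\|\omega\|_m^2$. The first bound proves the claim for $m\le m_0$, and the second proves it for $m>m_0$. ∎

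With $k$ neighbours we can cancel $k-1$ terms of (5). Take

$$\nu_m=P(m)\,\omega_{r_k},\qquad P(m)=\prod_{i=3}^{k+1}\frac{m-i}{2-i}.$$

By the converse to (6), this defines a calibrated score of order $k$. Only the terms with $m=2$ or $m\ge k+2$ survive. By (12), Lemma 6 and $b_k<2$,

$$\sigma^2\le e^{\varepsilon d}\,b_k^{-d}\sum_m\frac{P(m)^2}{m!}.$$

Hence $V_{d,k}\le b_k^{-d+o(d)}$.

To attain the constant for $k=1$, we average over the scales at which triples dominate the variance. Fix $c_2/c_3<r_-<r_+<c_3/c_4$, put $\ell=d\log(r_+/r_-)$, and take

$$\nu=\frac d\ell\int_{r_-}^{r_+}\omega_r\,\frac{dr}r .$$

This is calibrated. For $r\in[r_-,r_+]$ and $m\ne3$, convexity in $m$ gives

$$\theta_m(r)\ge\min\{\theta_2(r_-),\theta_4(r_+)\}>\theta_3 .$$

Take $\varepsilon$ small in Lemma 6. By the triangle inequality, the terms of (5) with $m\ne3$ then have a total that is exponentially smaller than $\theta_3^{-d}$.

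Since $F_\omega\ge0$ on triples, (10) gives $|\hat\omega(2+i\xi)L_x(2+i\xi)|\le L_x(2)$. Thus $\Lambda_3(\xi)|\hat\omega(2+i\xi)|^2\le\Lambda_3(0)$, and by (11),

$$\|\nu\|_3^2\le\frac{\Lambda_3(0)}{2\pi}\int\frac{4\sin^2(\ell\xi/2)}{\ell^2\xi^2}\,d\xi=\frac{\Lambda_3(0)}\ell .$$

So $\sigma^2\le(1+o(1))\Lambda_3(0)/(6\ell)$, and $r_+/r_-$ can again be taken arbitrarily close to $81\sqrt3/128$.

### 3.4 Comparison between the Bounds and the Examples

The examples match Theorems 4 and 5. Inserting the constants from Lemmas 2 and 3, we arrive at the main result.

**Theorem 7.** *As $d\to\infty$,*

$$V_d^\uparrow\sim\sqrt{\frac{32}{3\pi}}\,\frac1{d^{3/2}\log d}\Big(\frac4{3\sqrt3}\Big)^d,\qquad V_{d,1}\sim\frac{3\,d^{-3/2}}{\sqrt{2\pi}\,\log(81\sqrt3/128)}\Big(\frac{3\sqrt3}8\Big)^d,$$

*and $V_{d,k}=b_k^{-d+o(d)}$ for every fixed $k\ge1$.*

## 4 Discussion and Conclusions

We have found how far the variance of specificity at the point of fit can be reduced in high dimensions by changing the distance and the neighbourhood. The original specificity is optimal among nearest-neighbour scores on the line. In high dimensions it is beaten by a factor $(\pi/8+o(1))\,d\log d$ by a step function, and no monotone function of the nearest distance does asymptotically better. Oscillating scores gain a further exponential factor, until the fluctuations due to triples of training points take over. Each additional neighbour can cancel one more size of configuration, and the lower bound shows that no combination achieves a better exponential rate.

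These results concern variance, with $n\to\infty$ before $d\to\infty$. They do not address the finite-sample bias, or the effect of refitting the model to the same data. The optimal scores agree with the KL divergence only to leading order near the point of fit. Those of §3.3 also have large alternating coefficients, and we have not counted the model samples needed to evaluate (2) accurately. The best score for a limited number of model samples remains to be found. So does the limit for scores that depend jointly, rather than additively, on the neighbour distances.

## Appendix: Calculating the Integrals over Configurations

**Proof of Lemma 2.** Put $p=m-1$, and let $G$ be the Gram matrix of $x_2,\dots,x_m$. By the Wishart change of variables [9, Chapter 2], our measure on configurations induces the measure

$$\frac{\Gamma(d/2+1)^p}{\pi^{p(p-1)/4}\prod_{i=0}^{p-1}\Gamma\big((d-i)/2\big)}\,(\det G)^{(d-p-1)/2}\,dG \tag{20}$$

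on positive definite matrices. The prefactor grows as a power of $d$.

For an affinely independent configuration, $\det G$ is $m$ times the determinant of the scatter matrix $\sum_i(x_i-\bar x)(x_i-\bar x)^T$ on its span. If $R(x)\le1$, the trace of that matrix is at most $m$. The inequality of arithmetic and geometric means gives $\det G\le m(m/p)^p=c_m^2$, with equality only for the regular simplex of circumradius 1. By compactness and (20), $W_m=c_m^de^{o(d)}$. For the same reason, $P_m$ gives exponentially small mass to the shapes outside any fixed neighbourhood of the regular one.

For $m=3$, use the circumradius $r$ and two of the angles $\alpha_i$ as coordinates near the maximum, where $R=r$. The squared sides are $4r^2\sin^2\alpha_i$, and $\sqrt{\det G}=4r^2\prod_i\sin\alpha_i$. At the maximum, $dG=108\,dr\,d\alpha_1\,d\alpha_2$. Laplace's method gives

$$W_3\sim\frac{(d/2)^{5/2}}{\sqrt\pi}\cdot108\,c_3^{d-3}\cdot\frac1{2d}\cdot\frac{\sqrt3\,\pi}{2d}=\frac{\sqrt{2\pi d}}3\,c_3^d, \tag{21}$$

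where $1/(2d)$ comes from the radius and $\sqrt3\pi/(2d)$ from the angles.

We turn to $L_x$. Let $\operatorname{Re}z\ge\frac32$ and $\zeta=d(z-1)/2$. With $Q_x(y)=\max_i\|y-x_i\|^2$ as before, Fubini's theorem gives $L_x(z)=z^{-1}\int_{\mathbb R^d}Q_x^{-dz/2}$. Place the shape in $\mathbb R^p$, with ordinary Lebesgue measure, and integrate out the other $d-p$ coordinates:

$$L_x(z)=\frac{\Gamma(d/2+1)\,\Gamma(\zeta+p/2)}{\pi^{p/2}\,z\,\Gamma(dz/2)}\,J_x(\zeta+p/2),\qquad J_x(w)\doteq\int_{\mathbb R^p}Q_x(y)^{-w}\,dy. \tag{22}$$

If $x$ is close to regular, its circumcentre is interior, and we take that point as the origin. Then $Q_x(y)=1+\|y\|^2+2h(y)$, where $h(y)=\max_i(-y\cdot x_i)\ge c\|y\|$. The set $\{Q_x\le1+s\}$ has volume

$$A(s)=\frac1p\int_{\|u\|=1}\Big(\sqrt{h(u)^2+s}-h(u)\Big)^p\,du .$$

This function is smooth on $[0,\infty)$, and each of its derivatives is $O((1+s)^{p/2})$, uniformly in such $x$. At the origin $A(s)=a_xs^p+O(s^{p+1})$, where $a_x$ is the volume of $\{h\le\frac12\}$ and is continuous in $x$.

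Integrate $J_x(w)=\int_0^\infty(1+s)^{-w}A'(s)\,ds$ by parts $p+1$ times. This gives

$$J_x(w)=p!\,a_x\,w^{-p}\big(1+O(1/|w|)\big),$$

uniformly in $\operatorname{Im}w$, once $\operatorname{Re}w$ exceeds a constant depending on $p$. Also $\Gamma(\zeta+p/2)/\Gamma(\zeta)=\zeta^{p/2}(1+O(1/|\zeta|))$ in the right half-plane, and $\operatorname{Re}\zeta\ge d/4$. For a pair, $p=1$ and $a_x=1$. Dividing (22) by the same formula for a pair, we find

$$L_x(z)=p!\,a_x\,(\pi\zeta)^{-(p-1)/2}\,L(z)\,\big(1+O(1/d)\big).$$

Keep only the nearly regular shapes in (11). Writing $a$ for the value of $a_x$ at the regular shape, we obtain, uniformly in $\xi$,

$$\Lambda_m(\xi)\ge(1-o(1))\,p\,(p!\,a)^2\,W_m\,|\pi\zeta|^{2-m}\,|L(z_m)|^2 . \tag{23}$$

This proves the bound for general $m$.

At $\xi=0$, (23) is an asymptotic equality. Indeed, every shape has $Q_x(y)\ge\max(1,\|y-x_1\|^2)$, so $J_x(w)$ is uniformly bounded for real $w\ge p$. The discarded shapes therefore make an exponentially small relative contribution.

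For $m=3$, the set $\{h\le\frac12\}$ is an equilateral triangle of inradius $\frac12$, so $a=3\sqrt3/4$. Also $\zeta=d(1+i\xi)/2$ and $L(2)=2^{-d}$. Hence $\Lambda_3(0)\sim27\,W_3\,4^{-d}/(\pi d)$. Together with (21) and (23), this gives the last two claims. ∎

**Proof of Lemma 3.** Put $\varrho=\|u\|/2$. Uniformly for $\varrho$ in compact subsets of $(0,1)$,

$$I(u)=\frac{2v_{d-1}}{v_d}\int_\varrho^1(1-s^2)^{(d-1)/2}\,ds\sim\sqrt{\frac2{\pi d}}\;\frac{(1-\varrho^2)^{(d+1)/2}}\varrho. \tag{24}$$

We have $\kappa_2=2^dd\int_0^1I^2\varrho^{d-1}d\varrho$. By (19) and (24), this integral concentrates at the maximum $\varrho=1/\sqrt3$ of $\varrho(1-\varrho^2)$. The logarithm of that function has second derivative $-9$ there. Laplace's method gives

$$\kappa_2\sim\frac2\pi\cdot2\sqrt3\cdot\sqrt{\frac{2\pi}{9d}}\,\Big(\frac4{3\sqrt3}\Big)^d,$$

as claimed. Since $I\le1$ everywhere and $I\to0$ near the maximum, $\kappa_3=o(\kappa_2)$.

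The upper bound on $K_2$ is the Cauchy-Schwarz inequality. For the lower bound, scaling lets us take $t=e^a$ and $t'=e^{-a}$ with $|a|\le\log d$. Then

$$K_2(t,t')=\int I(e^{-a/d}u)\,I(e^{a/d}u)\,du .$$

Near $\varrho=1/\sqrt3$, (24) shows that the integrand is $I(u)^2\exp\big(O(a^2/d)+o(1)\big)$. Hence $K_2(t,t')\ge(1-o(1))\kappa_2$. ∎
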